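# Limits of closed-form solutions in optimal dividend problems for a jump-diffusion model with random return on investment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far the closed-form solutions of Yin and Yuen extend in their three dividend problems for an upward jump diffusion with random return on investment. We assume that both volatilities and the mean net income are positive, and that the mean return is below the discount rate. The correlation lies in $(-1,1)$, with at most one negative value excluded. Suppose that the gains have a rational Laplace transform of degree $n$. For all but countably many investment volatilities, none of the value functions can be built from quadratures, solutions of linear differential equations of order at most $n+1$, and solutions of algebraic differential equations of order at most $n$. Linear equations of order $n+2$ suffice. For mixtures of $n$ exponential distributions, we also treat the exceptional volatilities: the least order is $n+2-k$, with an explicit $k\in\{0,1,2\}$. This identifies the mixtures and parameters that admit a formula in second-order special functions or in quadratures. We give examples of both kinds.

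*Key words and phrases.* Barrier strategy, closed-form solution, differential Galois group, dual model, jump-diffusion, random return on investment.

## 1 INTRODUCTION

Since the work of De Finetti [7], explicit value functions have played a large part in the theory of optimal dividends. For the dual model without investment, they are available whenever the gains follow a mixture of exponential distributions. Avanzi et al. [2] treated the compound Poisson case, Avanzi and Gerber [1] added diffusion, and Avanzi et al. [3] added capital injections. Bayraktar et al. [4] expressed the solution for spectrally positive Lévy processes through scale functions. Yin and Yuen [19] introduced a random return on investment, correlated with the surplus, and studied barrier strategies in three problems. They obtained closed forms in two limiting cases. One has no investment. The other has exponential gains and no Brownian motion, and leads to Kummer functions. In neither case is the return random.

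The same difficulty is familiar in ruin theory. Paulsen [12, Section 4] noted that the exact solutions then known for models with jumps, including those of Paulsen and Gjessing [13], all had a deterministic return. Yin and Wen [18] solved the correlated model in the absence of jumps. Recently, Promyslov et al. [14] expressed the ruin probability of the Cramér–Lundberg model with exponential claims and risky investment through Heun functions, and Yurieva [20] studied the reduction to ordinary differential equations for Erlang jumps. In the negative direction, Nass et al. [9] showed that a related Gerber–Shiu system has only trivial Lie point symmetries. This excludes one method of solution. We know of no earlier result for these models that excludes the formulas themselves.

In this paper, we measure a closed form by its *level*, which is essentially the largest order of the differential equations that define its ingredients. Formulas in quadratures have level one. Formulas in hypergeometric, Kummer, Bessel or Heun functions have level at most two. We work in the model of [19], under the assumptions of Section 2 and with at most one negative correlation excluded. For gains with a rational transform of degree $n$, the value functions have level exactly $n+2$ for all but countably many investment volatilities (Theorem 5.1). For mixtures of $n$ exponentials, the level is $n+2-k$, where $k$ is given by a finite test (Theorem 5.2). Hence mixtures of three or more exponentials never admit a formula of level two, although the value functions are elementary without investment. A formula in quadratures exists for certain models with exponential gains, and only when the correlation is positive.

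The algebraic tools are classical. Solvability by equations of lower order was studied by Singer [17] and by Nguyen and van der Put [10]. Allowing nonlinear equations of low order as well is in the spirit of Nishioka [11]. The use of the Fourier transform and of pseudo-reflections to compute differential Galois groups follows Katz [8].

Section 2 states the problem, and Section 3 reduces the three value functions to one linear differential equation. Section 4 factorizes this equation and studies its Galois group. Section 5 proves the lower bound and gives two closed-form solutions.

## 2 Problem formulation

Let
$$P_t=x-pt+\sigma_pW_{p,t}+\sum_{i=1}^{N_t}X_i,\qquad R_t=rt+\sigma_RW_{R,t}.$$
Here $W_p$ and $W_R$ are standard Brownian motions with correlation $\rho$. They are independent of the compound Poisson process, which has intensity $\lambda$ and gain distribution $F$ with $F(0)=0$. The discount rate is $\delta$. Throughout the paper,
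$$p,\lambda,\sigma_p,\sigma_R>0,\qquad |\rho|<1,\qquad 0<r<\delta,\qquad \eta:=\lambda E[X_1]-p>0.\tag{2.1}$$

A strategy $\xi=(L,G)$ consists of the cumulative dividends $L$ and the cumulative capital injections $G$. The controlled surplus satisfies
$$dU_t=dP_t+U_{t-}\,dR_t-dL_t+dG_t,\qquad U_{0-}=x\ge0.$$
We call $\xi$ admissible if $L$ and $G$ are adapted, non-decreasing and right-continuous with $L_{0-}=G_{0-}=0$, no jump of $L$ leaves the surplus negative, and $E_x\int_{[0,\infty)}e^{-\delta t}dG_t<\infty$. The ruin time is $\tau=\inf\{t:U_t<0\}$, so that injections at zero can prevent ruin. For $0<\alpha\le1\le\beta$ with $\alpha<\beta$, put
$$V(x;\xi)=E_x\int_{[0,\tau]}e^{-\delta t}(\alpha\,dL_t-\beta\,dG_t).$$
The value functions $V_d$, $V_c$ and $V_*$ are the suprema of $V(x;\xi)$ over admissible strategies with $G\equiv0$, with $\tau=\infty$, and without restriction, respectively. The generator of the uncontrolled surplus is
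$$\mathcal Lw(x)=a(x)w''(x)+(rx-p)w'(x)+\lambda\int_0^\infty[w(x+z)-w(x)]F(dz),$$
where $a(x)=\frac12(\sigma_p^2+2\rho\sigma_p\sigma_Rx+\sigma_R^2x^2)$ is positive on $\mathbb R$.

We assume that $F$ has *degree* $n$. This means that
$$E[e^{sX_1}]=Q_0(s)/Q(s),\qquad s\le0,\tag{2.2}$$
for coprime real polynomials $Q_0$ and $Q$, with $Q$ monic of degree $n$. Then $\deg Q_0<n$ and $Q(0)\ne0$. Every phase-type distribution is of this kind. A *mixture of $n$ exponentials* has tail $\overline F(z)=\sum_{i=1}^nq_ie^{-\mu_iz}$, with $q_i>0$ and distinct $\mu_i>0$. Its degree is $n$.

**Definition 2.1.** Let $d\ge1$. A *tower of level $d$* is a finite chain $\mathbb C(x)=\mathbb F_0\subset\dots\subset\mathbb F_J$ of differential fields of meromorphic functions on a disc. Each $\mathbb F_{j+1}$ is generated over $\mathbb F_j$ by a function $f$ and its derivatives, where one of the following holds:

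- (a) $f'\in\mathbb F_j$;
- (b) $f$ solves a homogeneous linear differential equation of order at most $d$ over $\mathbb F_j$;
- (c) $f,f',\dots,f^{(d-1)}$ are algebraically dependent over $\mathbb F_j$.

The *level* of an analytic function on an interval is the least $d$ such that the function belongs to a tower of level $d$ on some disc centred in the interval.

Level one gives the Liouvillian functions, which are built from algebraic functions, exponentials and indefinite integrals. Level two also admits every special function defined by a second-order linear equation with rational coefficients, evaluated at any argument already constructed. Through (c), it admits elliptic functions and Lambert's function too. Infinite series and general definite integrals with a parameter are not among the permitted operations; see Remark 5.1.

Above the dividend barrier, the value functions are affine. Our aim is to find their level on the interval below the barrier.

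## 3 The value functions

The barrier structure obtained in this section is that of Yin and Yuen [19]. We include a proof because we need the analytic form of the solution, and because the condition $r<\delta$ is not stated in [19]. Its role is the same as for diffusions in Shreve et al. [16].

### 3.1 HJB inequalities and verification lemma

**Lemma 3.1.** *Let $w\in C^2[0,\infty)$ have a bounded derivative, with $w'\ge\alpha$ and $(\mathcal L-\delta)w\le0$. Let $\xi$ be admissible. Suppose that $w'\le\beta$ or $G\equiv0$, and that $w(0)\ge0$ or $\tau=\infty$. Then $V(x;\xi)\le w(x)$.*

**Proof.** Since $P$ has no negative jumps, $U\ge0$ on $[0,\tau]$. Let $T_j\uparrow\infty$ be a localizing sequence and put $T=j\wedge T_j\wedge\tau$. Itô's formula and the bounds on $w'$ give
$$E_x[e^{-\delta T}w(U_T)]+E_x\int_{[0,T]}e^{-\delta t}(\alpha\,dL_t-\beta\,dG_t)\le w(x).\tag{3.1}$$
The first term is at least $w(0)E_x[e^{-\delta T}]$, which has a non-negative limit. Monotone convergence, applied separately to $L$ and $G$, completes the proof. $\Box$

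### 3.2 Construction of a candidate solution

Write $\partial=d/dx$ and define the operator
$$A=\big(a(x)\partial^2+(rx-p)\partial-\lambda-\delta\big)Q(\partial)+\lambda Q_0(\partial).\tag{3.2}$$
It has order $n+2$ and leading coefficient $a$. If $h\in C^{n+2}(\mathbb R)$ is affine for large $x$, then
$$(\mathcal L-\delta)Q(\partial)h=Ah.\tag{3.3}$$
Indeed, (3.3) amounts to $\int(Q(\partial)h)(x+z)F(dz)=Q_0(\partial)h(x)$. For compactly supported $h$, this holds because the distributions $Q(-\partial)F$ and $Q_0(-\partial)\delta_0$ have the same Laplace transform, where $\delta_0$ is the Dirac mass. For affine $h$, it follows from (2.2) and its derivative at $s=0$. On $[x,\infty)$, our $h$ is a sum of two such functions.

For $b\ge0$, let
$$l_b(x)=\alpha(x-b)+\alpha(\eta+rb)/\delta,$$
and let $\tilde l_b$ be the affine function with $Q(\partial)\tilde l_b=l_b$. Let $h_b$ be the solution of $Ah=0$ whose derivatives of orders $0,\dots,n+1$ at $b$ equal those of $\tilde l_b$. It is analytic on $\mathbb R$. Put
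$$v_b=Q(\partial)h_b,\qquad w_b(x)=\begin{cases}v_b(x),&x\le b,\\ l_b(x),&x>b.\end{cases}$$

**Lemma 3.2.** *The function $w_b$ is concave and of class $C^2$, and*
$$(\mathcal L-\delta)w_b(x)=-\alpha(\delta-r)(x-b)^+.\tag{3.4}$$
*If $F$ is a mixture of exponentials, then $v_b$ is not a rational function.*

**Proof.** By (3.3), $A\tilde l_b=(\mathcal L-\delta)l_b=-\alpha(\delta-r)(x-b)$, which vanishes at $b$. Hence $h_b$ and $\tilde l_b$ also share their derivative of order $n+2$ at $b$. Joining them at $b$ and applying (3.3), we obtain $w_b\in C^2$ and (3.4).

Let $u=v_b'-\alpha$, so that $u(b)=u'(b)=0$. Differentiating (3.4) gives, for $x\le b$,
$$au''+(a'+rx-p)u'=(\delta-r)(\alpha+u)+\lambda\int_b^xu'(z)\overline F(z-x)\,dz.\tag{3.5}$$
Thus $u''(b)>0$, and $u'<0$ just to the left of $b$. Suppose that $x_0$ is the largest zero of $u'$ below $b$. Then $u(x_0)>0$ and the integral in (3.5) is non-negative at $x_0$. Hence $u''(x_0)>0$, which contradicts $u'<0$ on $(x_0,b)$. So $w_b$ is concave.

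For a mixture, (3.5) extends analytically to $x>b$, with $\overline F(z-x)$ replaced by the positive function $\sum q_ie^{\mu_i(x-z)}$. Now $u'>0$ just to the right of $b$. At a first zero $x_0>b$ of $u'$, we would again have $u''(x_0)>0$, which is impossible. Therefore $u'>0$ on $(b,\infty)$, and the right side of (3.5) grows at least exponentially. So $u$ is not rational. $\Box$

### 3.3 Verification of optimality

Define
$$b^*=\inf\{b\ge0:w_b(0)=0\},\qquad B^*=\inf\{b\ge0:w_b'(0)=\beta\}.$$

**Theorem 3.1.** *Both $b^*$ and $B^*$ are positive and finite. On $[0,\infty)$,*
$$V_d=w_{b^*},\qquad V_c=w_{B^*},\qquad V_*=w_{b^*\wedge B^*}.$$

**Proof.** For $b>0$, let $\xi_d^b$ reflect the surplus downwards at $b$, and let $\xi_c^b$ also reflect it upwards at $0$. The latter has finite expected discounted injections. To see this, apply Itô's formula to a $C^2$ function that has slope one at $0$ and is constant on $[b,\infty)$. In particular, $V_c(0)>-\infty$.

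The numbers $w_b(0)$ and $w_b'(0)$ are continuous in $b$. At $b=0$, they equal $\alpha\eta/\delta>0$ and $\alpha<\beta$. By concavity, $w_b(0)\le l_b(0)$, which tends to $-\infty$ as $b\to\infty$. Thus $0<b^*<\infty$. If $w_b'(0)<\beta$ for all $b$, then Lemma 3.1 would give $w_b(0)\ge V_c(0)$ for all $b$. Hence $0<B^*<\infty$.

Lemma 3.1 now shows that the three stated functions are upper bounds. For the third, note that $w_b(0)\ge0$ and $w_b'(0)\le\beta$ at $b=b^*\wedge B^*$.

Under $\xi_d^b$ and $\xi_c^b$, the surplus stays in $[0,b]$ up to ruin. Dividends are paid only where $w_b'=\alpha$, and capital is injected only at $0$. So (3.1) is an equality for the pairs $(w_{b^*},\xi_d^{b^*})$ and $(w_{B^*},\xi_c^{B^*})$. In both cases its first term tends to zero, and the bounds are attained. $\Box$

## 4 The differential equation of the value functions

In this section, we study the equation $Ah=0$ in the complex domain. Put
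$$y=x+\frac{\rho\sigma_p}{\sigma_R},\qquad \ell=\frac{\sigma_p\sqrt{1-\rho^2}}{\sigma_R},\qquad \tilde p=p+\frac{r\rho\sigma_p}{\sigma_R}.$$
Then $a=\frac12\sigma_R^2(y^2+\ell^2)$ and $rx-p=ry-\tilde p$. Define
$$\psi(s)=\tfrac12\sigma_R^2\ell^2s^2-\tilde ps+\lambda\Big(\frac{Q_0(s)}{Q(s)}-1\Big)=\sum_{j\ge1}c_js^j,$$
where the series is the Taylor expansion at $0$. In this notation,
$$A=\big(\tfrac12\sigma_R^2y^2\partial^2+ry\partial+\psi(\partial)-\delta\big)Q(\partial).\tag{4.1}$$

Let $\theta_-<0$ and $\theta_+>1$ be the roots of
$$\chi(\theta)=\tfrac12\sigma_R^2\theta(\theta-1)+r\theta-\delta,$$
and let $D=\theta_+-\theta_-$. When both roots are integers, define $e_0=1$ and
$$e_j=\frac{2}{\sigma_R^2\,j(D-j)}\sum_{i=1}^jc_ie_{j-i}\quad(1\le j<D),\qquad \Omega=\sum_{i=1}^Dc_ie_{D-i}.\tag{4.2}$$
Set
$$k=\begin{cases}0,&\text{if neither root is an integer},\\ 2,&\text{if both roots are integers and }\Omega=0,\\ 1,&\text{otherwise},\end{cases}\qquad\quad m=n+2-k.\tag{4.3}$$

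We shall use three conditions.

- **(C1)** $\tilde p\ne0$, or $r/\sigma_R^2$ is irrational.
- **(C2)** $D$ is not an integer, or $\psi$ has a simple pole in $\mathbb C$.
- **(C3)** At each double pole $c\in\mathbb C$ of $\psi$, we have $\lim_{s\to c}(s-c)^2\psi(s)\ne-\frac12\sigma_R^2c^2j(j+1)$ for all integers $j\ge1$.

Condition (C1) can fail only at $\rho=-p\sigma_R/(r\sigma_p)$, so it holds whenever $\rho\ge0$. Mixtures of exponentials always satisfy (C2) and (C3). Finite mixtures of Erlang distributions always satisfy (C3), since there $c$ is real and the limit is positive.

### 4.1 The transformed equation

The substitution $\partial\mapsto s$, $y\mapsto-d/ds$ preserves the relation $\partial y-y\partial=1$. It takes $A$ to $K\circ Q(s)$, where
$$Kg=\tfrac12\sigma_R^2(s^2g)''-r(sg)'+(\psi(s)-\delta)g.$$
For $c\in\mathbb C$, let $k_c$ be the dimension of the space of solutions of $Kg=0$ in the field $\mathbb C((s-c))$ of formal Laurent series.

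**Lemma 4.1.** *Assume (C3). Then $k_0=k$. Moreover, $k_c=1$ at a simple pole of $\psi$, $k_c=0$ at a multiple pole, and $k_c=2$ at every other $c\neq0$.*

**Proof.** We have $Ks^\gamma=(\chi(-\gamma-1)+\psi(s))s^\gamma$. So $0$ is a regular singular point with exponents $-1-\theta_\pm$, and the order of a non-zero Laurent solution must be one of them. If at most one exponent is an integer, Frobenius' method gives $k_0=k$. If both are integers, the larger one always gives a solution. A solution $\sum_{j\ge0}e_js^{j-1-\theta_+}$ for the smaller one must satisfy
$$\tfrac12\sigma_R^2\,j(D-j)e_j=\sum_{i=1}^jc_ie_{j-i},\qquad j\ge1.$$
This is solvable with $e_0=1$ exactly when $\Omega=0$.

At a simple pole, the exponents are $0$ and $1$. The exponent $1$ gives a solution. There is none of order $0$, because $\psi g$ would be the only term of $Kg$ with a pole.

At a double pole, the indicial equation is
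$$\tfrac12\sigma_R^2c^2\gamma(\gamma-1)+\lim_{s\to c}(s-c)^2\psi(s)=0,$$
which has no integer root by (C3). At a pole of higher order, $\psi g$ has strictly lower order than every other term of $Kg$. All remaining points are ordinary. $\Box$

**Lemma 4.2.** *Assume (C2) and (C3). Then $K$ is irreducible over $\mathbb C(s)$.*

**Proof.** Otherwise $Kg=0$ has a solution for which $\omega=g'/g$ is rational. As $s\to\infty$, the Riccati equation for $\omega$ reads
$$\omega'+\omega^2+O(1/s)\,\omega+\ell^2+O(1/s)=0.$$
Hence $\omega(\infty)=\pm i\ell$. Since $K$ has real coefficients, $\bar\omega(s)=\overline{\omega(\bar s)}$ is a second rational solution, different from $\omega$. Thus $\exp\int\omega$ and $\exp\int\bar\omega$ form a basis of solutions. In this basis, the monodromy around any point $c$ is diagonal, with entries $\exp(2\pi i\operatorname{res}_c\omega)$ and $\exp(2\pi i\operatorname{res}_c\bar\omega)$.

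Suppose that $D\notin\mathbb Z$. The monodromy around $0$ has the distinct eigenvalues $e^{-2\pi i\theta_\pm}$, both of modulus one. So $\operatorname{res}_0\omega$ is real and equals $\operatorname{res}_0\bar\omega$. The two eigenvalues then coincide, a contradiction.

Suppose instead that $c$ is a simple pole of $\psi$. The monodromy around $c$ is diagonal with both eigenvalues equal to $1$, so it is the identity. As $c$ is a regular singular point, all solutions are meromorphic there. This contradicts $k_c=1$. $\Box$

### 4.2 Factorization

Let $\mathcal D=\mathbb C[y]\langle\partial\rangle$ be the Weyl algebra. We use two standard facts; see [6] and [8, Chapter 2]. First, the left module $M=\mathcal D/\mathcal DA$ has finite length. Second, one may invert the non-zero polynomials in $y$, or those in $\partial$, and both localizations are exact.

**Lemma 4.3.** *Assume (C2) and (C3). Over $\mathbb C(x)$, the composition factors of the differential module of $A$ are one irreducible module of dimension $m$ and $k$ trivial modules of dimension one.*

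**Proof.** Inverting the polynomials in $\partial$ turns $M$ into the differential module of $K$ over $\mathbb C(s)$, which is simple by Lemma 4.2. So exactly one composition factor $M_0$ of $M$ survives this localization. Every other factor is a torsion module over $\mathbb C[\partial]$, and hence contains an eigenvector of $\partial$. It is therefore one of the simple modules
$$O_c=\mathcal D/\mathcal D(\partial-c)\cong\mathbb C[y]e^{cy}.$$
We count these factors with the index
$$\operatorname{ind}_cN=\dim\operatorname{coker}(\partial-c\,|\,N)-\dim\ker(\partial-c\,|\,N),$$
which is additive in exact sequences. Clearly, $\operatorname{ind}_cO_c=-1$, and $\operatorname{ind}_cO_{c'}=0$ for $c'\ne c$.

*The index of $M_0$.* The kernel is zero, since $M_0$ is simple and is not $O_c$. Let $\mathcal D$ act on $\mathbb C((s-c))$ by the substitution of Section 4.1. A linear form $\varphi$ on $M_0/(\partial-c)M_0$ defines a $\mathcal D$-homomorphism
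$$M_0\to\mathbb C[[s-c]],\qquad f\mapsto\sum_{j\ge0}\varphi\big((-y)^jf\big)\frac{(s-c)^j}{j!}.$$
This correspondence is bijective, its inverse being evaluation at $s=c$. Every homomorphism $M_0\to\mathbb C((s-c))$ takes values in $\mathbb C[[s-c]]$, because the quotient of these two modules is torsion over $\mathbb C[\partial]$, while $M_0$ is simple and not torsion. Finally, homomorphisms into $\mathbb C((s-c))$ factor through the localization, so they correspond to the Laurent solutions of $Kg=0$. Hence $\operatorname{ind}_cM_0=k_c$.

*The index of $M$.* Apply the snake lemma to $0\to\mathcal D\to\mathcal D\to M\to0$, where the first map is right multiplication by $A$. It shows that $\operatorname{ind}_cM$ equals the index of right multiplication by $A$ on $\mathcal D/(\partial-c)\mathcal D\cong\mathbb C[y]$. By (4.1), $A=\sum_{i=0}^2y^iA_i(\partial)$, with
$$A_2=\tfrac12\sigma_R^2s^2Q,\qquad A_1=rsQ,\qquad A_0=(\psi-\delta)Q.$$
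So this map is $f\mapsto\sum_iA_i(c-d/dy)(y^if)$.

Let $\nu_i$ be the order of vanishing of $A_i$ at $c$, and put $d_c=\max_i(i-\nu_i)$. For $f=y^j$ with $j$ large, the $i$th term has degree $j+i-\nu_i$, and its leading coefficient is a polynomial in $j$ of degree $\nu_i$. The terms with $i-\nu_i=d_c$ have different $\nu_i$, so they do not cancel for large $j$. The map therefore raises all large degrees by exactly $d_c$, and its index is $d_c$.

Inspection gives $d_c=0$ at $0$ and at multiple poles of $\psi$, $d_c=1$ at simple poles, and $d_c=2$ elsewhere. By additivity, $O_c$ occurs $k_c-d_c$ times in $M$. By Lemma 4.1, this number is $k$ for $c=0$ and zero otherwise.

Now invert the polynomials in $y$. Each $O_0$ becomes the trivial module. The simple module $M_0$ becomes a module of the remaining dimension $n+2-k\ge1$. It is simple, being a non-zero localization of a simple module. $\Box$

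### 4.3 The Galois group

Let $S$ be the space of solutions of $Ah=0$ near a real point. Let $\mathbb E$ be the differential field that they generate over $\mathbb C(x)$, and let $\Gamma\subset GL(S)$ be its differential Galois group. We use the following facts from Picard–Vessiot theory [15, Chapters 1, 2 and 5].

- The Galois group of a Picard–Vessiot extension is a linear algebraic group whose dimension is the transcendence degree.
- Closed subgroups correspond to intermediate differential fields, and normal ones to Picard–Vessiot subextensions. The identity component corresponds to the algebraic closure of the base field in the extension.
- Composition factors of the solution space correspond to those of the differential module. Dimensions and triviality are preserved.
- Over $\mathbb C(x)$, the Galois group contains the monodromy.

Under (C2) and (C3), the $\Gamma$-module $S$ thus has one irreducible factor $S_0$ of dimension $m$, and $k$ trivial factors.

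**Theorem 4.1.** *Assume (C1)–(C3). Then $\Gamma$ is connected and maps onto $GL(S_0)$. The monodromy group is generated by two diagonalizable elements $\Lambda_\pm$.*

**Proof.** The only finite singular points of $A$ are $y=\pm i\ell$. At each of them, the companion system has a simple pole. Only the last row of the residue is non-zero, and its diagonal entry is
$$\gamma_\pm=-\operatorname*{res}_{y=\pm i\ell}\frac{ry-\tilde p}{a}=-\frac r{\sigma_R^2}\mp\frac{i\tilde p}{\sigma_R^2\ell}.$$
By (C1), $\gamma_\pm\notin\mathbb Q$. So the residue is diagonalizable, and no two of its eigenvalues differ by a non-zero integer. The local monodromy $\Lambda_\pm$ is then conjugate to the exponential of $2\pi i$ times the residue [5, Chapter 4], that is, to $\operatorname{diag}(e^{2\pi i\gamma_\pm},1,\dots,1)$. The first entry is not a root of unity. Hence the Zariski closure of the group generated by $\Lambda_\pm$ is a torus conjugate to $\{\operatorname{diag}(z,1,\dots,1):z\ne0\}$.

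In particular, $\Lambda_\pm$ lie in the identity component $\Gamma^\circ$. An element of $\mathbb E$ fixed by $\Gamma^\circ$ is therefore a single-valued algebraic function, and so it is rational. Thus $\Gamma=\Gamma^\circ$.

Let $\mathfrak g$ be the Lie algebra of the image of $\Gamma$ in $GL(S_0)$. By connectedness, it acts irreducibly. The eigenvalue $e^{2\pi i\gamma_+}$ must occur on $S_0$, since the other factors are trivial. So $\mathfrak g$ contains a projection $\Pi$ of rank one. That this forces $\mathfrak g=\mathfrak{gl}(S_0)$ is classical (see [8, Chapter 1]), and we recall the argument.

Let $\mathbb Ce$ and $S'$ be the image and kernel of $\Pi$. The eigenspaces of $\operatorname{ad}\Pi$ split $\mathfrak g$ into a block-diagonal part and two parts
$$\mathfrak g_-\subset\operatorname{Hom}(\mathbb Ce,S'),\qquad \mathfrak g_+\subset\operatorname{Hom}(S',\mathbb Ce).$$
The subspaces $\mathbb Ce+\mathfrak g_-e$ and $\{f\in S':\mathfrak g_+f=0\}$ are $\mathfrak g$-invariant. They must equal $S_0$ and $0$, respectively. So both inclusions are equalities, and $\mathfrak g_-$, $\mathfrak g_+$ and $\Pi$ generate $\mathfrak{gl}(S_0)$. $\Box$

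## 5 Solution to the problem of closed forms

### 5.1 The lower bound

**Lemma 5.1.** *Assume (C1)–(C3). Every solution $h$ of $Ah=0$ that is not a rational function has level exactly $m$ on every real interval.*

**Proof.** By Lemma 4.3, $A$ is a product over $\mathbb C(x)$ of one operator of order $m$ and $k$ operators of order one. Variation of constants places $h$ in a tower of level $m$. It remains to show, for $m\ge2$, that $h$ lies in no tower of level $d\le m-1$.

*Step 1.* Let $S_h$ be the linear span of the orbit $\Gamma h$. We claim that $S_0$ is a composition factor of $S_h$.

Otherwise all factors of $S_h$ are trivial and $\dim S_h\le k\le2$. The diagonalizable maps $\Lambda_\pm$ are then the identity on $S_h$, so all elements of $S_h$ are single-valued. A non-zero fixed vector $h_1\in S_h$ is rational. If $h_2$ completes it to a basis, then $\Gamma$ changes $h_2/h_1$ only by constants, so $(h_2/h_1)'$ is rational. A single-valued primitive of a rational function is rational. Thus $h$ is rational, contrary to assumption.

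*Step 2.* Let $\mathcal S$ be the set of closed connected subgroups of $\Gamma$ whose Lie algebra is isomorphic to $\mathfrak{sl}_m$. This set is stable under conjugation. Each member has dimension $m^2-1$ and rank $m-1$, and its proper closed normal subgroups are finite. By Theorem 4.1 and the Levi decomposition, some member maps onto $SL(S_0)$.

Suppose that $h$ belongs to a tower $\mathbb F_0\subset\dots\subset\mathbb F_J$ of level $d\le m-1$. Pass to a small disc, with real centre, on which all the equations of type (b) are regular. Enlarge the tower by adjoining a full fundamental system at each such step. Every step is now of one of two kinds:

- (i) a Picard–Vessiot extension of transcendence degree at most $d^2<m^2-1$;
- (ii) an extension of transcendence degree at most $d-1\le m-2$.

Let $\Gamma_j\subset\Gamma$ be the Galois group of $\mathbb F_j\mathbb E$ over $\mathbb F_j$. These groups decrease with $j$. Since their dimensions are transcendence degrees,
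$$\dim\Gamma_j-\dim\Gamma_{j+1}\le\operatorname{trdeg}(\mathbb F_{j+1}/\mathbb F_j).\tag{5.1}$$

*Step 3.* We show by induction that every $\Sigma\in\mathcal S$ lies in every $\Gamma_j$. Assume that $\Sigma\subset\Gamma_j$.

In case (i), $\mathbb F_{j+1}\mathbb E$ is a Picard–Vessiot extension of $\mathbb F_j$. Its group maps onto $\Gamma_j$, and the normal subgroup fixing $\mathbb F_{j+1}$ maps onto $\Gamma_{j+1}$. So $\Sigma\cap\Gamma_{j+1}$ is normal in $\Sigma$. It has positive dimension by (5.1), and hence equals $\Sigma$.

In case (ii), the irreducible variety $\Sigma/(\Sigma\cap\Gamma_{j+1})$ has dimension at most $m-2$ by (5.1). If it is not a point, then $\Sigma$ acts on it with finite kernel. So does a maximal torus of $\Sigma$, which has dimension $m-1$. For a torus acting on an irreducible variety, the generic stabilizer is the kernel of the action. There would thus be an orbit of dimension $m-1$, which is impossible. Hence $\Sigma\subset\Gamma_{j+1}$ in this case too.

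Since $h\in\mathbb F_J$, every member of $\mathcal S$ fixes $h$. As $\mathcal S$ is stable under conjugation, every member fixes $S_h$ pointwise. By Step 1, every member then acts trivially on $S_0$. This contradicts Step 2. $\Box$

### 5.2 The level of the value functions

Let $V$ be any one of $V_d$, $V_c$ and $V_*$, restricted to the interval between $0$ and its optimal barrier $b$. By Theorem 3.1, $V=Q(\partial)h_b$. Conversely, $h_b$ is recovered from $V$ by exponentials and quadratures. So $V$ and $h_b$ have the same level.

**Theorem 5.1.** *Assume (2.1), and let $F$ have degree $n$. Suppose that (C1) and (C3) hold, and that none of $\theta_+$, $\theta_-$ and $\theta_+-\theta_-$ is an integer. Then $V$ has level $n+2$, and $V,V',\dots,V^{(n+1)}$ are algebraically independent over $\mathbb C(x)$. When $F$ and the other parameters are fixed, these conditions hold for all but countably many $\sigma_R>0$.*

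**Proof.** Here (C2) holds and $k=0$, so $\Gamma=GL(S)$ by Theorem 4.1. No non-zero solution is fixed by $\Gamma$. Hence $h_b$ is not rational, and Lemma 5.1 gives the level.

The map $Q(\partial)$ commutes with $\Gamma$ and is non-zero on the irreducible space $S$, so it is injective. The stabilizer of $V$ therefore has codimension $n+2$ in $\Gamma$. Thus the differential field generated by $V$ has transcendence degree $n+2$ over $\mathbb C(x)$. A relation among $V,\dots,V^{(n+1)}$ would make this degree at most $n+1$.

For the last assertion, note that $\tilde p=0$ holds for at most one $\sigma_R$. The same is true of each equality excluded in (C3), and of $\chi(j)=0$ for each integer $j$. Finally, $D^2=(2r/\sigma_R^2-1)^2+8\delta/\sigma_R^2$ takes each value at most twice. $\Box$

**Theorem 5.2.** *Assume (2.1) and (C1), and let $F$ be a mixture of $n$ exponentials. Then $V$ has level $n+2-k$, with $k$ given by (4.3). In particular:*

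1. *$V$ has level at most two if and only if either $n=1$ and $\delta=rj+\frac12\sigma_R^2j(j-1)$ for some integer $j$, or $n=k=2$.*
2. *$V$ is Liouvillian if and only if $n=1$ and $k=2$.*
3. *The case $k=2$ requires $r\rho\sigma_p/\sigma_R>\lambda E[X_1]-p$. Hence $V$ is never Liouvillian when $\rho\le0$.*

**Proof.** All finite poles of $\psi$ are simple, so (C2) and (C3) hold. By Lemma 3.2, $h_b$ is not rational. Lemma 5.1 gives the level, and statements 1 and 2 follow.

For statement 3, note that $c_1=\eta-r\rho\sigma_p/\sigma_R$, and that $c_j\ge\lambda E[X_1^j]/j!>0$ for $j\ge2$. Suppose that both roots are integers and $c_1\ge0$. Then $D\geq3$ and all $e_j$ in (4.2) are non-negative. Hence $\Omega\ge c_D>0$. $\Box$

**Remark 5.1.** Laplace's method seeks solutions in the form $\int e^{sy}g(s)\,ds$ with $Kg=0$. For $\sigma_R=0$, the operator $K$ has order one and $g$ is elementary. In the setting of Theorem 5.2, $K$ is irreducible and has a non-trivial unipotent monodromy at $\mu_1$. Its Galois group therefore contains $SL_2$, so no non-zero solution $g$ is Liouvillian.

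**Remark 5.2.** We do not determine the level when $|\rho|=1$ or when (C1) fails.

### 5.3 Two closed-form solutions

Both examples have $\sigma_p,\sigma_R>0$ and exponential gains with rate $\mu$. Then
$$A=\big(a\partial^2+(rx-p)\partial-\delta\big)(\partial-\mu)-\lambda\partial,\qquad V=h_b'-\mu h_b.$$

**Example 5.1.** Suppose that $\theta_+=j$ is an integer. For instance, $j=2$ means $\delta=2r+\sigma_R^2$. Differentiating $Ah_b=0$ a total of $j$ times gives
$$aV^{(j+2)}+(ja'+rx-p)V^{(j+1)}+\chi(j)V^{(j)}=\lambda h_b^{(j+1)}.$$
Since $\chi(j)=0$, the function $f=h_b^{(j+1)}$ solves
$$a(f''-\mu f')+(ja'+rx-p)(f'-\mu f)=\lambda f.$$
After an affine change of variable, this is the confluent Heun equation. The value function is a $(j+1)$-fold primitive of $f'-\mu f$, with the constants fixed by the initial data of $h_b$ at $b$. If (C1) holds and $k=1$, then Theorem 5.2 shows that the Heun functions cannot be replaced by quadratures. $\Box$

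**Example 5.2.** Take
$$\mu=1,\quad\lambda=6,\quad p=4,\quad r=\sigma_R^2=10,\quad\delta=30,\quad\sigma_p^2=\tfrac{112}5,\quad\rho=\tfrac3{\sqrt{14}}.$$
Then (2.1) holds, $y=x+\frac65$, $a=5y^2+4$ and $\tilde p=16$. The roots are $\theta_+=2$ and $\theta_-=-3$. We have $(c_1,\dots,c_5)=(-10,10,6,6,6)$, so (4.2) gives
$$(e_0,\dots,e_4)=\big(1,-\tfrac12,\tfrac12,-\tfrac2{15},\tfrac7{15}\big),\qquad\Omega=-\tfrac{14}3-\tfrac43+3-3+6=0.$$
Thus $k=2$, and $V$ is Liouvillian. To find the formula, put
$$q=y^2+y+2,\qquad g=y^2+y+1,\qquad\Phi=\exp\Big(y+\frac8{\sqrt5}\arctan\frac{\sqrt5\,y}2\Big).$$
Using $\Phi'/\Phi=1+16/a$, one checks by expansion that
$$\begin{aligned}Ah&=(5y^2+4)h'''-(5y^2-10y+20)h''-(10y+20)h'+30h\\&=\frac1g\left(\frac{ag^2\Phi}q\left(\frac{q^2}{g\Phi}\Big(\frac hq\Big)'\right)'\right)'.\end{aligned}$$
Integrating three times and using $V=h_b'-h_b$, we obtain
$$V(x)=\frac{H(y)}{q(y)}-(y^2-y+1)\left(C_1+\int_0^y\frac{H(z)}{q(z)^2}\,dz\right),\qquad0\le x\le b,$$
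where
$$H(y)=g(y)\Phi(y)\left(C_2+C_3\int_0^y\frac{q(z)\,dz}{(5z^2+4)\,g(z)^2\,\Phi(z)}\right).$$
The constants are determined by the values of $h_b=q\,(C_1+\int_0^yH/q^2)$ and its derivatives at $x=b$:
$$h_b(b)=-\alpha(16+5b)/15,\qquad h_b'(b)=-\alpha,\qquad h_b''(b)=0.$$
The choices $b=b^*$, $b=B^*$ and $b=b^*\wedge B^*$ give $V_d$, $V_c$ and $V_*$, respectively. $\Box$
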